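# Planar Multi-Robot Target Encirclement from Every Initial Configuration: An Asymptotically Exact Trade-off Between Branching and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a large team of point robots in the plane can encircle a target from every initial configuration when its controller makes a limited number of discrete choices. The *branching number* of a deterministic controller counts the distinct limiting rotations of the team that arbitrarily small perturbations of one initial configuration can produce. We consider $N$ robots in $M$ classes, identical within a class and at different altitudes across classes. We assume that the ranges to the target can be optimized continuously, and that the remaining cost is convex and Lipschitz in the distribution of the bearings. We prove that the best worst-case cost with branching number at most $k$ equals the value of a static game, up to $O((M/N)^{1/3})$. In this game an adversary splits the team into $k$ coalitions, the controller surrenders one of them, the adversary places it, and the other robots respond. The lower bound covers centralized, hybrid and event-triggered controllers. The upper bound comes from an explicit planner that reads all initial positions, uses no labels and causes no collisions. For large teams of identical robots, cancelling $K$ circular moments in the limit takes exactly $K+1$ branches, and the best guaranteed Wasserstein distance from uniform bearings tends to $\pi/(2k^2)$. For the circular concentration we find the exact optimum for every $k$ and every $N\ge4$.

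**Index Terms.** Multi-Robot Systems; Aggregative Optimization; Encirclement; Hybrid Control; Topological Complexity.

## I. Introduction

Encirclement is a collective task: it matters how the team is spread around the target, but not which robot stands where. Pichierri, Carnevale, Sforni and Notarstefano [1] exploit this by minimizing a cost that depends on an average of the bearings. They prove that their triggered feedback law approaches the stationary points of a smooth aggregative problem. From their experiments, they observe that the team surrounds the target from arbitrary initial positions, with no assignment of angular set points.

We ask to what extent this can be guaranteed, by any controller. It turns out that a controller whose motions depend continuously on the initial state guarantees nothing. At any given time, some run has the worst possible bearings. Discrete choices are therefore necessary, and we compute what each additional choice is worth.

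*Related Work.* Distributed aggregative optimization was introduced in [2] and combined with plant dynamics in [3]. Potentials built from circular moments were used to spread agents on a circle in [4], and moments of higher order are used to shape swarms in [5], [6]. For nonconvex problems, the guarantees in these works concern stationary points, neighborhoods of the goal, or almost every initial state.

Topological obstructions to global continuous feedback are classical [7]. A standard remedy is to select the best of several warped controllers [8]. Farber [9], building on the genus of Schwarz [10], defined the order of instability of a motion planner and bounded it below by a cup length. He showed that steering $N$ angles to prescribed values requires order $N+1$. Related invariants exist for feedback stabilization [11] and for planners that output several weighted paths [12]. These theories treat exact arrival at a prescribed goal. We do not know of an earlier result giving the optimal cost as a function of the number of branches.

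Our proofs borrow three further ideas: the alternating resolution of a finite map [13], the fact that averaging over many agents convexifies a problem [14], and the logarithmic Lyapunov function for first-harmonic phase models [15].

*Contributions.*

1. For the class of convex bearing costs in Section II, we identify the optimal worst-case cost at branching number $k$ with the value $V_k$ of a coalition game. The error is $O((M/N)^{1/3})$, uniformly in $k$.
2. The lower bound assumes no architecture and no regularity of the switching sets. The matching planner is anonymous and collision-free. Hence, when $M/N\to0$, neither requirement increases the optimal cost.
3. We evaluate the game for identical robots. As $N\to\infty$, a mean angular error $\varepsilon$ takes about $\sqrt{\pi/(2\varepsilon)}$ branches without assigned set points, and at least about $\pi/\varepsilon$ with them.
4. For the encirclement cost of [1] and $N\ge4$ identical robots, we solve the problem exactly. Arbitrarily small cost takes two branches if $N$ is even and three if $N$ is odd.

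The general planner needs one exchange of all initial positions, and its error bound is informative only for large teams. The feedback in item 4 uses only the two-dimensional aggregate of [1] once a branch is selected.

*Organization.* Section II states the problem. Section III presents the planner and the main theorem. Section IV treats specific costs and robot dynamics. The proofs are in the Appendix.

*Notation.* We identify the plane with $\mathbb C$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the arc-length distance $d_{\mathbb T}$. The unit mass at $\theta$ is $\delta_\theta$. The transport distance $W_1$ between two measures of equal mass depends only on their difference. We set $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$ and $y_+=\max\{0,y\}$.

## II. Problem Formulation

### A. Multi-Robot Model

The target is at the origin of a common frame. The $N$ point robots form $M$ nonempty classes of sizes $n_1,\dots,n_M$, and $c(i)$ is the class of robot $i$. Robots of one class are interchangeable and must avoid one another. Different classes move at different altitudes, like the aerial and ground robots of [1]. No robot may lie on the vertical through the target, where its bearing is undefined. The set of admissible configurations is

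$$\mathcal F=\{x\in(\mathbb C\setminus\{0\})^N:\ x_i\ne x_l \text{ whenever } i\ne l,\ c(i)=c(l)\}.$$

The bearing of robot $i$ is $\theta_i(x)=\arg x_i$.

### B. Policies and Branching Number

A *policy* $\Pi$ assigns to each $x\in\mathcal F$ a continuous path $\Pi(x):[0,1]\to(\mathbb C\setminus\{0\})^N$ starting at $x$. Let $\Delta(x)\in\mathbb R^N$ list the net angles that the robots sweep around the target along this path. We require only that $\Delta$ be locally bounded.

A policy is *safe* if its paths stay in $\mathcal F$. It is *anonymous* if it commutes with relabelings inside each class.

Any deterministic closed loop that avoids the target with bounded angular speeds defines a policy, once its internal states are initialized and a time horizon is fixed. Its dynamics, memory and communication protocol are arbitrary.

**Definition II.1.** Let $\Gamma(x)$ be the set of all limits of $\Delta$ along sequences converging to $x$. The *branching number* of $\Pi$ is $\sup_{x\in\mathcal F}|\Gamma(x)|$. ∎

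Continuous dependence on the initial state gives branching number one. Selecting among $k$ continuous policies, by any rule, gives at most $k$. The definition is a variant of the order of instability in [9] that needs no partition into regular domains.

### C. Encirclement as Aggregative Optimization

Let $\mathcal M$ be the set of tuples $\mu=(\mu_1,\dots,\mu_M)$ of nonnegative measures on $\mathbb T$ with masses $n_c/N$. Bearings $\theta\in\mathbb T^N$ define the tuple $\mu_c(\theta)=\frac1N\sum_{i:c(i)=c}\delta_{\theta_i}$. Given $G:\mathcal M\to\mathbb R$, we write $g(\theta)=G(\mu(\theta))$.

**Assumption II.2.** The function $G$ is convex, and there is $L>0$ such that $|G(\mu)-G(\mu')|\le L\sum_cW_1(\mu_c,\mu_c')$. ∎

Convexity refers to mixtures of measures. The function $g$ is in general not convex.

**Assumption II.3.** The cost $J:(\mathbb C\setminus\{0\})^N\to\mathbb R$ is continuous, invariant under relabelings inside each class, and satisfies $J(x)\ge g(\theta(x))$. For every $\varepsilon>0$ there are continuous functions $\rho_c:\mathbb T\to(0,\infty)$ such that $J(x)\le g(\theta)+\varepsilon$ whenever $x_i=\rho_{c(i)}(\theta_i)e^{\mathrm i\theta_i}$ for all $i$. ∎

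The second assumption is automatic if $J(x)=g(\theta(x))$. Section IV-A verifies both for costs with monitoring and danger terms. We seek to minimize the worst-case final cost

$$J(\Pi)=\sup_{x\in\mathcal F}J\big(\Pi(x)(1)\big)$$

over policies with branching number at most $k$.

## III. Branching Aggregative Planner: Algorithm Description

### A. The Coalition Game

For a set $S$ of robots, define

$$v(S)=\max_{\theta_S}\ \min_{\theta_{S^c}}\ g(\theta).$$

This is the best cost that the other robots can reach after an adversary has placed $S$. The function $v$ is nondecreasing. Moving one robot changes $g$ by at most $\pi L/N$, so

$$v(S')\le v(S)+\pi L\,|S'\setminus S|/N.\tag{1}$$

The value of the game is

$$V_k=\max_{S_1,\dots,S_k}\ \min_{1\le j\le k}v(S_j),\tag{2}$$

where the maximum is over partitions of the team into $k$ possibly empty sets.

The planner has $k$ modes, each continuous on all of $\mathcal F$. A mode puts the robots on concentric circles and turns each circle rigidly, which cannot cause a collision. It gives up on robots that crowd onto nearly the same circle, and uses the others to compensate. Different modes give up on almost disjoint sets. The main difficulty is that continuity forces some robots to stop partway, at positions that the compensation must anticipate.

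### B. The Modes

Fix a class with $n$ robots. Except in problem (5), all indices and sums below refer to this class. For $j=1,\dots,k$, set

$$e_j=e^{\mathrm i\pi j/k},\qquad a_i^j=|\operatorname{Re}(\bar e_jx_i)|,\qquad R=\max_i|x_i|,\qquad q=\lceil4n^{2/3}\rceil.$$

For a set $A$ of robots, let $D_j(A)=\max_{i,l\in A}|a_i^j-a_l^j|$. Define

$$\eta=\tfrac1{14}\min\Big\{R,\ \min_{j\ne j',\,|A|=5}\max\{D_j(A),D_{j'}(A)\}\Big\},\qquad \zeta=\eta/R,\tag{3}$$

where an empty minimum is $+\infty$. At most four points of the plane share given values of $a^j$ and $a^{j'}$. Hence $\eta$ is positive and continuous on $\mathcal F$.

Now fix the mode $j$. Angles $\beta_i\in[0,2\pi)$ are measured from the ray through $\mathrm ie_j$, so that $a_i^j=|x_i||\sin\beta_i|$. The *shell radius* and the *trust* of robot $i$ are

$$r_i=a_i^j+\zeta|x_i|,\qquad \kappa_i=\min\Big\{\operatorname{sat}\Big(\frac{r_i}{\eta}-2\Big),\ \operatorname{sat}\Big(2-\frac1q\sum_l\operatorname{sat}\Big(2-\frac{|r_i-r_l|}{\eta}\Big)\Big)\Big\}.\tag{4}$$

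The trust determines a *cap* $\bar t_i=2\pi\operatorname{sat}(3\kappa_i-1)$ on the turn of the robot and a *weight* $b_i=\operatorname{sat}(3-3\kappa_i)$. Let $m=\sum_ib_i$. Let $\chi$ be the increasing piecewise linear bijection of $[0,2\pi]$ whose only breakpoints are $\chi(\zeta)=\pi-1/n$ and $\chi(2\pi-\zeta)=\pi+1/n$.

**Algorithm 1 (mode $j$).** Every motion is linear in range or in angle, and the four motions each take a quarter of the time.

1. *Separate.* Move each robot along its ray to range $r_i$.

2. *Gather.* Move each robot along its circle to the angle $\beta_i'=\beta_i+\operatorname{sat}(3\kappa_i)(\chi(\beta_i)-\beta_i)$.

3. *Optimize.* Let $\nu_c$ range over the probability measures on $[0,2\pi]$ with constant density on each of $n$ equal subintervals, and with masses $\nu_{c,1},\dots,\nu_{c,n}\ge n^{-2}$ on them. Let $\nu_c^\pi$ be the image of $\nu_c$ on the circle under $t\mapsto\pi+t$. Solve, jointly over all classes,
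$$\min_\nu\ G(\tilde\mu)+\frac LN\sum_{c,l}\nu_{c,l}^2,\qquad \tilde\mu_c=\frac1N\Big(\sum_ib_i\,\delta_{\beta_i'+\bar t_i}+(n-m)\,\nu_c^\pi\Big).\tag{5}$$

4. *Match.* Let $Q$ be the quantile function of the optimal $\nu_c$, and let $\bar t_{(1)}\le\dots\le\bar t_{(n)}$ be the sorted caps. Form the multiset $\Sigma$ of *slots*
$$s_l=\begin{cases}\bar t_{(l)},&l\le m,\\ (1-\omega_l)\,\bar t_{(l)}+\omega_l\,Q\big(\frac{l-m}{n-m}\big),&l>m,\end{cases}\qquad\omega_l=\operatorname{sat}(l-m).\tag{6}$$
Number the robots so that $r_1\le\dots\le r_n$. For $i=n,\dots,1$, let $T_i$ be the largest remaining slot, set $\hat t_i=\min\{\bar t_i,T_i\}$, and delete one slot equal to $\hat t_i$.

5. *Turn.* Rotate robot $i$ about the target by
$$t_i=\min\Big\{\bar t_i,\ \frac{\sum_l(\eta-|r_i-r_l|)_+\,T_l}{\sum_l(\eta-|r_i-r_l|)_+}\Big\}.\tag{7}$$

6. *Adjust.* Move each robot along its ray to range $\rho_c(\theta_i)+\varepsilon' r_i/(1+r_i)$. Here $\theta_i$ is its current bearing, $\rho_c$ comes from Assumption II.3 with a small $\varepsilon$, and $\varepsilon'>0$ is a small constant.

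The planner executes the mode with the lowest final cost. Ties go to the lowest $j$.

### C. Performance Analysis

**Theorem III.1.** Let Assumptions II.2 and II.3 hold, and let $k\ge1$.

(i) Every policy with branching number at most $k$ satisfies $J(\Pi)\ge V_k$.

(ii) For small enough $\varepsilon,\varepsilon'$, the planner is a safe and anonymous policy with branching number at most $k$, and
$$J(\Pi)\le V_k+170\,L\,(M/N)^{1/3}.$$

(iii) If safety and anonymity are not required, some policy with branching number at most $k$ satisfies $J(\Pi)\le V_k+22\,LM/N$. ∎

The proof is in Appendices A and B. Part (i) uses only that $g$ is continuous and that $J\ge g\circ\theta$. It already holds for initial positions on $N$ fixed concentric circles, which may be far apart. It therefore also applies to robots of positive size.

Let $J_k^\star$ be the infimum of $J(\Pi)$ over policies with branching number at most $k$. For identical robots, the adversary does best by stacking its whole coalition on one bearing.

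**Corollary III.2.** Let $M=1$, fix $G$, and let Assumptions II.2 and II.3 hold for every $N$. Then, uniformly in $k$,

$$\lim_{N\to\infty}J_k^\star=V_k^\infty:=\max_{\theta\in\mathbb T}\ \min_{\nu}\ G\Big(\frac1k\,\delta_\theta+\Big(1-\frac1k\Big)\nu\Big),\tag{8}$$

where $\nu$ ranges over the probability measures on $\mathbb T$. The limit is unchanged if only safe and anonymous policies are allowed. ∎

The proof is in Appendix C.

*Remark III.3.* Letting identical robots fly over the target does not rescue continuous controllers, as long as the robots avoid one another. Start from $x_1=0$ and $x_{i+1}=x_i+3^{-i}e^{\mathrm i\vartheta_i}$, with $\vartheta\in\mathbb T^{N-1}$. The map from $\vartheta$ to the final angles $\arg(x_{i+1}-x_i)$ is homotopic to the identity, hence onto. So some run ends with the whole team on a line.

## IV. Consequences for Target Monitoring and Encirclement

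### A. Cost Functions

Consider the aggregative cost

$$J(x)=\ell(\sigma(x))+\frac1N\sum_if_{c(i)}(x_i),\qquad\sigma(x)=\frac1N\sum_i\phi_{c(i)}(\theta_i),$$

with $\ell:\mathbb R^d\to\mathbb R$ convex and each $\phi_c$ Lipschitz. Suppose that each $f_c$ is continuous and quasiconvex along rays from the target, and that $\bar f_c(\theta)=\inf_{\rho>0}f_c(\rho e^{\mathrm i\theta})$ is finite and Lipschitz. Then

$$G(\mu)=\ell\Big(\sum_c\int\phi_c\,d\mu_c\Big)+\sum_c\int\bar f_c\,d\mu_c$$

satisfies Assumption II.2. A range with $f_c<\bar f_c+\varepsilon$ at one bearing keeps this property at nearby bearings. By quasiconvexity, a partition of unity glues such ranges into the function $\rho_c$ of Assumption II.3.

This covers the cost of [1], with $\ell=\gamma_1\|\cdot\|^2$ and $f_c(p)=\gamma_2|p-s_c|^2+\gamma_3U_c(p)$, under two restrictions. Robots of one class share their point of interest $s_c$. The danger potential $U_c$ is smooth, bounded, and satisfies $\gamma_3\partial_\rho^2U_c\ge-2\gamma_2$ along rays.

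Several costs have closed-form values. Write $\sigma_h(\mu)=\int e^{\mathrm ih\theta}d\mu$.

**Proposition IV.1.**

(a) *Circular moments.* Let $M=1$ and $G=\sum_{h=1}^Kw_h|\sigma_h|^2$, with $w_h=\frac{2(K+1-h)}{K(K+1)}$. Then
$$V_k^\infty=\Big(\frac{(K+1-k)_+}{kK}\Big)^2.$$

(b) *Uniform spreading.* Let $M=1$, and let $G$ be the $W_1$ distance to the uniform distribution. Then $V_k^\infty=\pi/(2k^2)$.

(c) *Assigned set points.* Let $M=N$ and $g(\theta)=\frac1N\sum_id_{\mathbb T}(\theta_i,\theta_i^\star)$. Then $V_k=\pi\lfloor N/k\rfloor/N$. ∎

The proof is in Appendix C. By (a), the first $K$ moments can be cancelled as $N\to\infty$ if and only if $k\ge K+1$. For equally spaced set points, cost (b) is cost (c) minimized over all assignments, up to $O(1/N)$. Dropping the assignment thus improves the guarantee from order $1/k$ at best to order $1/k^2$.

### B. Circular Concentration for Every Team Size

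**Theorem IV.2.** Let $M=1$, $N\ge4$ and $J=|\sigma|^2$, where $\sigma=\frac1N\sum_ie^{\mathrm i\theta_i}$. Then

$$J_1^\star=1,\qquad J_2^\star=\begin{cases}0,&N\text{ even},\\ N^{-2},&N\text{ odd},\end{cases}\qquad J_k^\star=0\quad(k\ge3).$$

These values are unchanged if only safe and anonymous policies are allowed. For $k=2,3$ they are approached by selecting the best of the following modes. Mode $j\in\{0,\dots,k-1\}$ turns each robot by $j|x_i|/(1+|x_i|)$ and then runs, at constant ranges, the gradient flow

$$\dot\theta_i=-\frac N2\,\frac{\partial|\sigma|^2}{\partial\theta_i}=\operatorname{Im}\big(e^{\mathrm i\theta_i}\bar\sigma\big).\tag{9}$$ ∎

The proof is in Appendix D. The theorem also shows that the order $1/N$ in Theorem III.1(iii) is sharp for $M=1$. Indeed, take $G=|\sigma_1|$ and $N$ odd. A majority can cancel any minority, so $V_2=0$, whereas $J_2^\star=1/N$.

### C. Robots with Dynamics

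As in [1], let robot $i$ obey $\dot\xi_i=\Phi_i(\xi_i,u_i)$, where $u_i\in\mathbb C$ is a position set point and the planar position is part of the state $\xi_i$. Let $h_i(u_i)$ be the steady state, whose position is $u_i$. Assume that $\Phi_i$ and $h_i$ are globally Lipschitz. Assume also that, for some $c_1,c_2>0$ and every constant input,

$$\|\xi_i(t)-h_i(u_i)\|\le c_1e^{-c_2t}\|\xi_i(0)-h_i(u_i)\|.$$

**Proposition IV.3.** Let $\Pi$ be one of the safe policies constructed in Theorem III.1(ii) or Theorem IV.2. Let $\mathcal K\subset\mathcal F$ be compact and $\varepsilon>0$. For $x\in\mathcal K$, start from $\xi_i(0)=h_i(x_i)$ and apply $u(t)=\Pi(x)(\min\{t/T,1\})$. If $T$ is large enough, then for all $x\in\mathcal K$ the true positions stay in $\mathcal F$ and have cost at most $J(\Pi)+\varepsilon$ for all $t\ge T$. ∎

The proof is in Appendix E.

## V. Conclusion

For planar encirclement with convex bearing costs and few classes of robots, allowing $k$ branches is asymptotically equivalent to surrendering the least harmful of $k$ coalitions chosen by an adversary. Anonymity and collision avoidance add nothing to this cost in the limit. For the circular concentration, three branches suffice for every $N\ge4$. We leave open the case of general danger potentials, collisions between different classes, and a version of Algorithm 1 whose messages have size independent of $N$.

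## Appendix

### A. Proof of Theorem III.1(i)

We use sheaf cohomology with real coefficients, and two standard facts from [16].

- For a sheaf $\mathcal A$ of real vector spaces on $X$, the cohomology $H^*(X;\mathcal A)$ is a module over $H^*(X;\mathbb R)$. Maps induced by sheaf morphisms respect this structure, and connecting maps do so up to sign.
- If $p:Y\to X$ is a continuous map of compact metric spaces with finite fibers, the stalk of $p_*\mathbb R$ at $x$ is the space of functions on $p^{-1}(x)$. Moreover, $H^*(X;p_*\mathbb R)\cong H^*(Y;\mathbb R)$ as modules.

**Lemma A.1.** Let $p:Y\to X$ be a continuous surjection of compact metric spaces whose fibers have at most $k$ points. If homogeneous classes $\alpha_1,\dots,\alpha_k\in H^*(X;\mathbb R)$ satisfy $p^*\alpha_j=0$ for all $j$, then $\alpha_1\cdots\alpha_k=0$.

*Proof.* Let $Y_r$ be the compact space of $r$-tuples lying in a common fiber, with projection $p_r:Y_r\to X$. Since $p_r$ factors through $p$, every $\alpha_j$ annihilates $H^*(X;p_{r*}\mathbb R)$.

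Let $\mathcal B_r\subset p_{r*}\mathbb R$ be the subsheaf of functions that are alternating in the $r$ entries. Antisymmetrization makes it a direct summand, so every $\alpha_j$ annihilates $H^*(X;\mathcal B_r)$. Also, $\mathcal B_r=0$ for $r>k$. As in [13], the simplicial coboundary gives a sequence

$$0\to\mathbb R\to\mathcal B_1\to\dots\to\mathcal B_k\to0.$$

Its stalk at $x$ is the augmented cochain complex of the simplex with vertex set $p^{-1}(x)\ne\emptyset$. The sequence is therefore exact.

Let $\mathcal Z_r=\ker(\mathcal B_r\to\mathcal B_{r+1})$, so that $\mathcal Z_1=\mathbb R$ and $\mathcal Z_{k+1}=0$. We obtain exact sequences

$$H^{*-1}(X;\mathcal Z_{r+1})\xrightarrow{\ \partial\ }H^*(X;\mathcal Z_r)\to H^*(X;\mathcal B_r).$$

We show by downward induction that $\alpha_r\cdots\alpha_k$ annihilates $H^*(X;\mathcal Z_r)$. This is trivial for $r=k+1$. For $\psi\in H^*(X;\mathcal Z_r)$, the class $\alpha_r\psi$ maps to zero, so it equals $\partial\psi'$ for some $\psi'$. Then

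$$\alpha_r\cdots\alpha_k\psi=\pm\partial(\alpha_{r+1}\cdots\alpha_k\psi')=0.$$

Taking $r=1$ and $\psi=1$ proves the lemma. ∎

**Lemma A.2.** Let $\Pi$ have branching number at most $k$. For $j=1,\dots,k$, let $F_j:\mathbb T^N\to\mathbb T^{m_j}$ be continuous, with $m_j\ge1$, and let $y_j\in\mathbb T^{m_j}$. Let $\alpha_j$ be the pullback under $F_j$ of a nonzero top class, and suppose that $\alpha_1\cdots\alpha_k\ne0$. Then some limit $\theta$ of final bearing vectors of $\Pi$ satisfies $F_j(\theta)=y_j$ for some $j$.

*Proof.* Place the robots on $N$ distinct fixed circles around the target. This embeds $X=\mathbb T^N$ in $\mathcal F$. Let $Y\subset X\times\mathbb R^N$ be the closure of the graph of $\Delta|_X$. It is compact because $\Delta$ is locally bounded. Its projection $p$ onto $X$ has fibers of size at most $k$.

The map $e(\theta,\Delta)=\theta+\Delta$ from $Y$ to $\mathbb T^N$ is homotopic to $p$, and its values are limits of final bearing vectors. Suppose that $F_j\circ e$ misses $y_j$ for every $j$. A punctured torus has no top cohomology, so $p^*\alpha_j=e^*\alpha_j=0$. This contradicts Lemma A.1. ∎

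Now take a partition attaining (2). If one of its sets is empty, then $V_k=\min g$ and there is nothing to prove. Otherwise let $F_j(\theta)=\theta_{S_j}$, and let $y_j$ attain the maximum in $v(S_j)$. The product of the $\alpha_j$ is a nonzero top class of $\mathbb T^N$.

Lemma A.2 gives a limit $\theta$ of final bearings with $\theta_{S_j}=y_j$ for some $j$. Hence $g(\theta)\ge v(S_j)\ge V_k$. Since $g$ is continuous and $J\ge g\circ\theta$, we conclude that $J(\Pi)\ge V_k$. ∎

### B. Proof of Theorem III.1(ii) and (iii)

Let $U_j$ be the set of robots, of all classes, with $\kappa_i<1$ in mode $j$. We use three consequences of (4).

- **(F1)** If $\bar t_i>0$, then $|\beta_i'-\pi|\le1/n$, and fewer than $2q$ robots of the class have $|r_l-r_i|\le\eta$.
- **(F2)** If $\bar t_i<2\pi$, then $b_i=1$.
- **(F3)** If $b_i>0$, then $i\in U_j$.

The last two are immediate. For (F1), note that $\kappa_i>1/3$. The second term of (4) then gives the count. The first gives $r_i>2\eta$, so $a_i^j>\eta$ and $|\sin\beta_i|>\zeta$. Hence $\beta_i\in(\zeta,2\pi-\zeta)$, and $\beta_i'=\chi(\beta_i)$ is within $1/n$ of $\pi$.

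By (F2), at most $\lfloor m\rfloor$ caps are below $2\pi$. By (6), the multiset $\Sigma$ therefore contains all such caps, with multiplicity.

**Lemma B.1 (matching).** Let a multiset $\Sigma$ of $n$ points of $[0,2\pi]$ contain all caps below $2\pi$, with multiplicity. Then the deletion procedure of Step 4 is well defined, the $\hat t_i$ are a rearrangement of $\Sigma$, and $T_1\le\dots\le T_n$. On the set of such data, the $T_i$ depend continuously on the caps and the slots.

*Proof.* Let $\Sigma_i$ be the multiset remaining when robot $i$ is treated. We claim that $\Sigma_i$ contains, with multiplicity, all caps $\bar t_l$ with $l\le i$ and $\bar t_l<T_i$. This holds for $i=n$.

If $\bar t_i<T_i$, robot $i$ deletes its own copy of $\bar t_i$. Otherwise it deletes $T_i$, which is not among the copies in the claim. In both cases the deleted slot exists and $T_{i-1}\le T_i$, so the claim passes to $i-1$.

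For continuity, encode $\Sigma_i$ by the monic polynomial with these roots. The polynomial of $\Sigma_{i-1}$ is its quotient by the linear factor with root $\hat t_i$. Quotients and sorted real roots depend continuously on the data, so continuity follows by induction. ∎

**Lemma B.2.** Each mode is safe and anonymous, and its path depends continuously on $x\in\mathcal F$.

*Proof.* Steps 1 and 6 keep ranges positive and act on each ray by a strictly increasing map, at every instant. Robots of a class with the same shell radius have the same $\kappa_i$ and $t_i$. Hence Steps 2 and 5 act on each circle by a homeomorphism, at every instant. This proves safety.

The quantities in (3) and (4) are continuous. The displacement $\chi(\beta)-\beta$ vanishes at $0$ and $2\pi$, so it is continuous on the circle. Problem (5) has a fixed compact convex feasible set. Its objective is jointly continuous and strictly convex in $\nu$, so its minimizer is unique and continuous in $x$.

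The densities are bounded below, so $Q$ is jointly continuous in $x$ and its argument. The slots (6) are then continuous, since $Q$ is bounded and $\omega_l\to0$ as $m\uparrow l$.

Equal radii have equal caps. The radii and caps, listed in order of radius, are thus independent of tie-breaking and continuous in $x$. By Lemma B.1, so are the $T_l$. The denominator in (7) is at least $\eta$, so the turn of each robot is continuous. No step depends on the labels. ∎

**Lemma B.3 (cost of a mode).** Let $q_c$ be the value of $q$ for class $c$. The final bearings $\theta^j$ of mode $j$ satisfy

$$g(\theta^j)\le v(U_j)+\frac LN\sum_c(8\pi q_c+6\pi+3).$$

*Proof.* We bound the relaxed cost, and then the distance from the relaxed measure to the actual one.

*The relaxed cost.* Freeze each $i\in U_j$ at the angle $\beta_i'+\bar t_i$, and let the other robots respond optimally. The resulting cost is at most $v(U_j)$. By (F3), the resulting measure of each class has the form $\tilde\mu_c$ in (5), with some probability measure in place of $\nu_c$.

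Spread that measure evenly within each subinterval, and then mix it with the uniform measure, giving the latter weight $1/n$. The result is feasible, and it is within $2\pi/n+\pi/n$ of the original in $W_1$ on the circle. The quadratic term in (5) is at most $LM/N$. The minimizer therefore satisfies

$$G(\tilde\mu)\le v(U_j)+(3\pi+1)LM/N.\tag{10}$$

*From turns to slots.* Fix a class. If $\bar t_i=0$, then $t_i=\hat t_i=0$. Otherwise, by (F1), the average in (7) involves only indices with $|l-i|<2q$. Hence $|t_i-\hat t_i|\le T_{i+2q}-T_{i-2q}$, with indices truncated to $[1,n]$. Each increment $T_{l+1}-T_l$ occurs in at most $4q$ of these bounds, so

$$\sum_i|t_i-\hat t_i|\le8\pi q.\tag{11}$$

*From slots to the relaxed measure.* We compare $\sum_i\delta_{\beta_i'+\hat t_i}$ with $N\tilde\mu_c$. Replace every $\beta_i'$ by $\pi$ in both measures. A robot with zero cap contributes the same unit atom to both, so it does not affect their difference. By (F1), the other replacements cost at most $1$ in $W_1$ for each measure. By Lemma B.1, it remains to compare

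$$\sum_l\delta_{s_l}\qquad\text{and}\qquad\sum_ib_i\delta_{\bar t_i}+(n-m)\nu_c.$$

Let $f=\lfloor m\rfloor$. By (F2) and (6),

$$\sum_ib_i\delta_{\bar t_i}=\sum_{l\le f}\delta_{s_l}+(m-f)\delta_{2\pi}.$$

So the first $f$ slots cancel, and nothing is left if $f=n$. Otherwise, match each slot $l\ge f+2$ with the unit mass of $(n-m)\nu_c$ between $Q\big(\frac{l-1-m}{n-m}\big)$ and $s_l=Q\big(\frac{l-m}{n-m}\big)$. These intervals do not overlap, so the total cost is at most $2\pi$. Match slot $f+1$ with the remaining unit mass, at cost at most $\pi$ on the circle.

Together with (11), this gives $NW_1(\mu_c(\theta^j),\tilde\mu_c)\le8\pi q+3\pi+2$. The lemma follows from (10) and Assumption II.2. ∎

**Lemma B.4 (almost disjoint coalitions).** For each $x\in\mathcal F$ there are pairwise disjoint sets $S_1,\dots,S_k$ such that $U_j\setminus S_j$ has at most $q_c+n_c^{2/3}/2$ robots of class $c$, for all $j$ and $c$.

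*Proof.* Work within one class. Call robot $i$ *crowded* in mode $j$ if more than $q$ robots have $|r_l-r_i|\le3\eta$. By (4), a robot with $\kappa_i<1$ is crowded or has $r_i<3\eta$. If more than $q$ robots have $r_i<3\eta$, they are all crowded. So all but at most $q$ robots of the class in $U_j$ are crowded in mode $j$.

In each mode, choose a maximal set of crowded robots, called *centers*, whose shell radii differ pairwise by more than $6\eta$. The *core* of a center consists of the robots whose radii are within $3\eta$ of its own. Its *halo* consists of those within $6\eta$. Each core has more than $q$ robots. In one mode, the cores are disjoint and the halos cover all crowded robots.

Since $0<r_i-a_i^j\le\eta$, a halo $A$ of mode $j$ has $D_j(A)\le13\eta$. By (3), two halos of different modes share at most four robots.

Let $H$ be the number of centers over all modes, and put $H_0=\lceil2n/q\rceil$. Then $H_0\le\lceil n^{1/3}/2\rceil\le q/4$. If $H\ge H_0$, the union of $H_0$ cores would have more than

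$$H_0q-4\binom{H_0}{2}\ge H_0q/2\ge n$$

robots, which is impossible. Hence $H<2n/q$. So at most $4\binom H2\le8n^2/q^2\le n^{2/3}/2$ robots are crowded in more than one mode.

Let $S_j$ consist of the robots, of all classes, that are crowded in mode $j$ and in no other mode. These sets have the stated properties. ∎

*Proof of (ii).* By Lemma B.2, the planner is safe, anonymous, and has branching number at most $k$. The sets of Lemma B.4 extend to a partition, and $v$ is nondecreasing. So some $j$ has $v(S_j)\le V_k$. For this $j$, inequality (1) and Lemmas B.3 and B.4 give

$$g(\theta^j)\le V_k+\frac LN\sum_c\Big(9\pi q_c+\frac\pi2n_c^{2/3}+6\pi+3\Big)\le V_k+165\,L\,(M/N)^{1/3}.$$

Here we used $q_c\le5n_c^{2/3}$ and $\sum_cn_c^{2/3}\le M^{1/3}N^{2/3}$.

The cost $J$ is uniformly continuous near the compact set of configurations with ranges $\rho_{c(i)}(\theta_i)$. For small $\varepsilon'$, the final cost of mode $j$ is therefore at most $g(\theta^j)+2\varepsilon$, for every $x$. A small $\varepsilon$ gives the claim. ∎

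*Proof of (iii).* Modify Algorithm 1 as follows.

- Omit Step 1, and set $r_i=|x_i|$.
- Put $\zeta=\pi/(4k)$ and $\kappa_i=\operatorname{sat}\big(d_{\mathbb T}(\beta_i,0)/\zeta-1\big)$.
- In Step 4, order the robots by label.
- In Step 5, use $t_i=\hat t_i$.

The modes are still continuous. Facts (F2), (F3) and the first assertion of (F1) still hold, and the error (11) is absent. The proof of Lemma B.3 gives $g(\theta^j)\le v(U_j)+(6\pi+3)LM/N$.

The set $U_j$ now consists of the robots at angular distance less than $\pi/(2k)$ from the ray through $\mathrm ie_j$. These sets are disjoint, so some $j$ has $v(U_j)\le V_k$. Since $6\pi+3<22$, Step 6 completes the proof as before. ∎

### C. Proofs of Corollary III.2 and Proposition IV.1

*Corollary III.2.* For $\lambda\in[0,1]$, let

$$\Psi(\lambda)=\max_\alpha\min_\nu G(\lambda\alpha+(1-\lambda)\nu),$$

with $\alpha,\nu$ probability measures. The function $\Psi$ is $\pi L$-Lipschitz. The inner minimum is convex and continuous in $\alpha$, and finitely supported measures are dense. So the maximum is attained at a point mass, and $\Psi(1/k)=V_k^\infty$.

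A coalition $S$ can realize a point mass. The other robots, placed at quantiles, can realize any measure of mass $1-|S|/N$ up to $2\pi/N$ in $W_1$. Hence

$$\Psi(|S|/N)\le v(S)\le\Psi(|S|/N)+2\pi L/N.$$

For $M=1$, the value $v(S)$ depends only on $|S|$, so $V_k=v(S)$ with $|S|=\lfloor N/k\rfloor$. Thus $|V_k-V_k^\infty|\le3\pi L/N$, and Theorem III.1 applies. ∎

*Proposition IV.1.* In (a) and (b) the cost is rotation invariant, so we may take $\theta=0$ in (8).

(a) The weights sum to one. The function $1+K\sum_hw_h\cos h\theta$ is the Fejér kernel, which is nonnegative. Hence, for every $\nu$,

$$\sum_hw_h\operatorname{Re}\sigma_h\ge\frac1k-\frac{1-1/k}{K}=\frac{K+1-k}{kK}.$$

Jensen's inequality gives the lower bound. For $k\le K+1$, take $\nu$ uniform on the $(K+1)$-th roots of unity other than $1$. Then every $\sigma_h$ with $1\le h\le K$ equals the right-hand side. For $k>K+1$, the atom can be completed to the uniform measure on a regular $(K+1)$-gon, which has cost zero.

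(b) Any transport plan sends the atom of mass $1/k$ to a measure of density at most $1/(2\pi)$. This costs at least $\frac1{2\pi}\int_{-\pi/k}^{\pi/k}|t|\,dt=\pi/(2k^2)$. Equality holds when the remaining mass is uniform outside this arc.

(c) Here $v(S)=\pi|S|/N$, and the smallest set of a partition has at most $\lfloor N/k\rfloor$ elements, with equality for a balanced partition. ∎

### D. Proof of Theorem IV.2

*Lower bounds.* We have $J_1^\star\ge V_1=1$, and standing still attains this value.

For odd $N$, split the $N-1$ differences $\theta_i-\theta_N$ into two lists $F_1,F_2$ of equal length. The map $(F_1,F_2):\mathbb T^N\to\mathbb T^{N-1}$ has a continuous section, so $\alpha_1\alpha_2\ne0$. Lemma A.2 with $y_1=y_2=0$ gives a limit of final bearings in which $(N+1)/2$ robots agree. There $|\sigma|\ge1/N$, so $J_2^\star\ge N^{-2}$.

*Safety.* The initial turn rotates each circle rigidly. Under (9), the points $z_i=e^{\mathrm i\theta_i}$ satisfy $\dot z_i=\frac12(\bar\sigma z_i^2-\sigma)$, and hence

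$$\frac{d}{dt}(z_i-z_l)=\tfrac12\bar\sigma\,(z_i+z_l)(z_i-z_l).\tag{12}$$

Distinct bearings therefore stay distinct, and every mode is safe.

*A good mode exists.* Suppose that two robots share a bearing after the initial turn in two modes $j\ne j'$. The function $\rho/(1+\rho)$ is injective with values in $(0,1)$, and $|j-j'|\le2$. So the two robots have the same range and the same bearing, which is excluded.

Let $A_j$ be a largest set of robots sharing a bearing in mode $j$. We have shown that $|A_j\cap A_{j'}|\le1$. With two modes, some $|A_j|$ is at most $\lfloor(N+1)/2\rfloor$. With three modes, some $|A_j|$ is at most $\lfloor N/3\rfloor+1$, and this is at most $N/2$ for $N\ge4$.

Put $d=1$ if $k=2$ and $N$ is odd, and $d=0$ otherwise. In some mode there is a set $P$ of $N-d$ robots in which no bearing is shared by more than $|P|/2$ robots. When $d=1$, it is obtained by deleting one robot of $A_j$.

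List $P$ cyclically with equal bearings consecutive, and shift the list by $\lfloor|P|/2\rfloor$. This gives a permutation $\tau$ of $P$ with $z_{\tau(i)}\ne z_i$ for all $i\in P$.

*Convergence.* Define

$$E=\frac1N\sum_{i\in P}\log\frac{|z_i-z_{\tau(i)}|}{2}\le0.$$

By (12),

$$\dot E=\frac1N\sum_{i\in P}\operatorname{Re}(\bar\sigma z_i)\ge|\sigma|\Big(|\sigma|-\frac dN\Big).$$

The modulus $|\sigma|$ does not increase along the gradient flow. If $|\sigma(t)|>d/N$, integration over $[0,t]$ gives $|E(0)|\ge t\,(|\sigma(t)|-d/N)^2$. In all cases,

$$|\sigma(t)|\le\frac dN+\sqrt{|E(0)|/t}.$$

Let $E^\star(x)$ be the maximum of $E(0)$ over all modes, all sets of $N-d$ robots and all their permutations. The function $e^{E^\star}$ is a finite maximum of continuous functions, and we have shown that it is positive. So $E^\star$ is continuous on $\mathcal F$, and it is invariant under relabeling.

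Run the flow of every mode for the time $(1+|E^\star(x)|)/\varepsilon^2$, rescale time, and select the first mode with the lowest final cost. This policy is safe and anonymous, has branching number at most $k$, and ends with $|\sigma|\le d/N+\varepsilon$. Letting $\varepsilon\to0$ settles $k=2,3$, and hence all $k\ge3$. ∎

### E. Proof of Proposition IV.3

The paths of all modes with $x\in\mathcal K$ form a compact family. They are therefore equicontinuous and remain in a compact subset of the open set $\mathcal F$.

Choose $t_0>0$ with $c_1e^{-c_2t_0}\le1/2$. Let $\omega_T$ be the supremum, over $x\in\mathcal K$, of the oscillation of the input on time windows of length $t_0$. By equicontinuity, $\omega_T\to0$ as $T\to\infty$.

Let $\epsilon_i(t)=\|\xi_i(t)-h_i(u_i(t))\|$. On each window, compare the true trajectory with the one obtained by freezing the input at its initial value. Grönwall's inequality gives a constant $C$, independent of $x$ and $T$, such that

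$$\epsilon_i(t+s)\le c_1e^{-c_2s}\epsilon_i(t)+C\omega_T,\qquad0\le s\le t_0.$$

Since $\epsilon_i(0)=0$, we get $\epsilon_i\le2C\omega_T$ at all multiples of $t_0$, and $\epsilon_i\le(2c_1+1)C\omega_T$ at all times. The tracking error thus tends to zero uniformly as $T\to\infty$. Both claims follow from compactness and the continuity of $J$. ∎
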